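# VISITING ORDERS AND UNBOUNDED PARAMETERS IN THE PROXIMAL POINT METHOD FOR AN INFINITE FAMILY OF EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point method and its Halpern and hybrid variants for a sequence of pseudo-monotone, undermonotone equilibrium problems with a common solution in a uniformly convex and uniformly smooth Banach space. Khatibzadeh and Mohebbi proved convergence when the regularization parameters are bounded and every subsequence of the bifunctions enforces all the constraints under weak limits. We divide the bifunctions into countably many groups, each of which has to enforce only its own constraint. We then impose a divergent series condition that couples the order of the groups with the parameters, and allows both the parameters and the gaps between visits to be unbounded. Under this condition the hybrid method converges strongly, the Halpern method converges strongly for suitable coefficients, and the proximal sequence has a weak cluster point that is a solution. In infinite dimensional $L^p$, $1<p<\infty$, the condition is also necessary for these conclusions to hold on all such families: for the hybrid method if $p\ge2$, and for all three methods if the parameters are bounded. In the latter case it does not depend on $p$.

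2010 *Mathematics Subject Classification.* 90C25, 90C30, 47J25.

*Key words and phrases.* equilibrium problem, proximal point method, hybrid projection method, Halpern regularization, quasi-cyclic order, Mazur map.

## 1. Introduction

Let $E\ne\{0\}$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and let $K\subset E$ be nonempty, closed and convex. The equilibrium problem for $f:K\times K\to\mathbb R$ asks for $x\in K$ such that $f(x,y)\ge0$ for all $y\in K$. Its solution set is denoted by $S(f;K)$. Given bifunctions $f_0,f_1,\dots$, we look for a point of
$$S=\bigcap_k S(f_k;K).$$

Proximal methods for pseudo-monotone equilibrium problems were developed by Iusem and Sosa [9] in Hilbert spaces and by Iusem and Nasri [8] in Banach spaces. Khatibzadeh and Mohebbi [11] applied them to a sequence of bifunctions. At step $k$ one finds $z^k\in K$ such that
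$$f_k(z^k,y)+\lambda_k\langle y-z^k,Jz^k-Jx^k\rangle\ge-\varepsilon_k,\qquad\forall y\in K.\tag{1.1}$$
The next iterate is $z^k$ itself, a Halpern average, or a projection onto two half-spaces. The convergence theorems of [11] assume that $\{\lambda_k\}$ is bounded and that, for every subsequence $\{k_n\}$ and every sequence $\{w^n\}\subset K$,
$$w^n\rightharpoonup w\ \text{ and }\ \limsup_n f_{k_n}(w^n,y)\ge0\ \ \forall y\in K\quad\Longrightarrow\quad w\in S.\tag{1.2}$$
Condition (1.2) is restrictive. It forces every bifunction that occurs infinitely often to have solution set exactly $S$, so it already fails when two problems with different solution sets alternate.

When different problems are visited in turn, the order matters. Browder [5] treated countably many convex sets, each visited with bounded gaps, and Combettes [6] used such orders in Haugazeau-type methods (see also [3]). Tseng and Bertsekas [15] introduced quasi-cyclic orders, in which the lengths $m_n$ of the sweeps satisfy $\sum1/m_n=\infty$. Tseng [14] showed that, for finitely many firmly nonexpansive mappings of a Hilbert space, such an order produces a weak cluster point that is a common fixed point. For one maximal monotone operator in a Hilbert space, Brézis and Lions [4] replaced boundedness of the parameters by $\sum\lambda_k^{-2}=\infty$. More recently, Madariaga [12] studied a stochastic Haugazeau method. Uba [16] allowed arbitrary recurrent orders for countably many monotone equilibrium problems by using the shrinking projection method [13, 2], which must keep all previous half-spaces.

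We leave the three algorithms of [11] unchanged. We give step $k$ a label $\iota(k)$, and ask only that the steps with label $i$ satisfy (1.2) with a set $C_i$ in place of $S$, where $\bigcap_iC_i=S$. The labels and parameters are subject to a *window condition*. In $L^p$ it says that, for every finite set $F$ of labels, there are pairwise disjoint intervals of integers $\Delta_n$ with
$$\sum_n\min\Big\{\frac1{|\Delta_n|},\ \min_{i\in F}\sum_{k\in\Delta_n,\ \iota(k)=i}\lambda_k^{-s}\Big\}=\infty,\qquad s=\max\Big\{2,\frac p{p-1}\Big\}.\tag{1.3}$$
For $p=2$, this reduces to the Brézis–Lions condition when there is one label, and to a form of the quasi-cyclic condition when the parameters are bounded. Under the standing assumptions of Section 2 we obtain the following.

a) In every space $E$ as above, the window condition gives strong convergence of the hybrid method (Theorem 6.2), strong convergence of the Halpern method for suitable coefficients (Theorem 5.1 and Proposition 5.2), and a weak cluster point in $S$ for the proximal sequence (Theorem 3.2). Theorems 3.4, 4.1, 5.3 and 6.4 of [11] are the cases of our theorems with one label and bounded parameters.

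b) The term $1/|\Delta_n|$ in (1.3) is valid for all $1<p<\infty$ (Proposition 2.5). For $p>2$, the modulus of convexity alone would give only $|\Delta_n|^{1-p}$.

c) In infinite dimensional $L^p$, (1.3) is necessary as well as sufficient for the hybrid method if $p\ge2$. For bounded parameters it is necessary and sufficient for each of the three conclusions in a), for all $1<p<\infty$ (Corollary 7.4). The counterexamples are convex minimization problems, and one is constructed for *every* order and parameter sequence that violates the condition.

The use of the Cauchy–Schwarz inequality on a window comes from [14, 15]. For finitely many repeated monotone problems in a Hilbert space with bounded parameters, Theorem 3.2(i) is essentially Tseng's theorem. To our knowledge, the joint condition, its form in $L^p$, the Halpern theorem and the necessity results are new.

Two limitations should be noted. Necessity in c) refers to the class of all labelled families, in which bifunctions with the same label may differ. For exactly repeated bifunctions we prove sharpness only in terms of the lengths of the sweeps (Example 8.3). Also, for $1<p<2$ and unbounded parameters, our sufficient and necessary conditions have different exponents.

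Section 2 contains the geometric estimates. Sections 3 and 4 treat the proximal sequence, and Sections 5 and 6 the two variants. Necessity is proved in Section 7, and Section 8 gives examples.

## 2. Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(y,z)=\phi(y,x)+\phi(x,z)-2\langle y-x,Jz-Jx\rangle.\tag{2.1}$$
In particular, $2\langle z-x,Jz-Jx\rangle=\phi(z,x)+\phi(x,z)$. The mappings $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We write $B_R$ for the closed ball of radius $R$ about $0$.

**Proposition 2.1** ([10]). (i) *If $\phi(x^k,y^k)\to0$ and one of the two sequences is bounded, then $\|x^k-y^k\|\to0$.*

(ii) *If $C$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $P_Cx$ on $C$. It is the only point $v\in C$ such that $\langle y-v,Jx-Jv\rangle\le0$ for all $y\in C$.*

As in [11], our standing assumptions are that $S\neq\varnothing$ and that, for every $k$:

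- $A_1$: $f_k(x,x)=0$ for all $x\in K$.
- $A_2$: $f_k(\cdot,y)$ is upper semicontinuous for all $y\in K$.
- $A_3$: $f_k(x,\cdot)$ is convex and lower semicontinuous for all $x\in K$.
- $A_4^*$: $f_k(x,y)\ge0$ implies $f_k(y,x)\le0$.
- $A_4^\bullet$: $f_k(x,y)+f_k(y,x)\le\frac{\theta_k}2(\phi(x,y)+\phi(y,x))$ on $K\times K$, where $0\le\theta_k<\lambda_k$.

No upper bound on $\lambda_k$ or $\theta_k$ is assumed. The set $S$ is closed and convex, and (1.1) with $\varepsilon_k=0$ has a unique solution ([8]; see [11, Proposition 2.4]). For $x^*\in S$ we have $f_k(z^k,x^*)\le0$. Hence (1.1) and (2.1) give
$$-\frac{2\varepsilon_k}{\lambda_k}\le2\langle x^*-z^k,Jz^k-Jx^k\rangle=\phi(x^*,x^k)-\phi(x^*,z^k)-\phi(z^k,x^k).\tag{2.2}$$

The geometry of $E$ enters through two functions.

**Definition 2.2.** Let $\chi:\mathbb N\to(0,1]$ and $\omega:(0,\infty)\to(0,1]$ be nonincreasing, with $\omega(\lambda)\le1/\lambda$. We call $(\chi,\omega)$ a *gauge pair* for $E$ if for all $R,\eta>0$ there is $c>0$ such that:

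(G1) if $v_0,\dots,v_m\in B_R$ and $\|v_m-v_0\|\ge\eta$, then $\sum_{j<m}\phi(v_{j+1},v_j)\ge c\,\chi(m)$;

(G2) if $x,z,w\in B_R$, $\lambda\|Jz-Jx\|\ge\eta$ and $\langle w-x,Jz-Jx\rangle\ge\eta\,\phi(x,z)$, then $\phi(w,x)\ge c\,\omega(\lambda)$.

The last hypothesis of (G2) always holds when $w=z$ and $\eta\le\frac12$.

**Lemma 2.3.** *Every uniformly convex and uniformly smooth space has a gauge pair.*

*Proof.* Let $\chi(m)$ be the smaller of $1$ and the infimum of $\sum_{j<m}\phi(v_{j+1},v_j)$ over all $v_0,\dots,v_m\in B_m$ with $\|v_m-v_0\|\ge1/m$. It is positive by Proposition 2.1(i). It is nonincreasing because a chain can be lengthened by repeating a point.

Let $\omega_m$ be the infimum of $\phi(w,x)$ over all $x,z,w\in B_m$ with $\|Jz-Jx\|\ge m^{-2}$ and $\langle w-x,Jz-Jx\rangle\ge\phi(x,z)/m$. If $\phi(w,x)\to0$ along such triples, then $\|w-x\|$, $\phi(x,z)$ and $\|Jz-Jx\|$ tend to $0$ in turn, which is impossible. So $\omega_m>0$. Put $\omega(\lambda)=\min\{\omega_m,1/m\}$ with $m=\lceil\lambda\rceil$.

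Given $R$ and $\eta$, take an integer $m_0\ge\max\{R,1/\eta\}$. Then (G1) and (G2) hold with $c=\min\{\chi(m_0),\omega_{m_0}\}$. □

In $L^p$ there is an explicit pair. We use the homogeneous Mazur map $M:L^p\to L^2$, defined by $M0=0$ and $Mx=\|x\|^{1-p/2}|x|^{p/2}\operatorname{sgn}x$. The notation $a\asymp b$ means that each side is at most a constant multiple of the other. On the unit sphere, the next lemma is a stability form of Hölder's inequality (compare Aldaz [1]).

**Lemma 2.4.** *In $L^p$, $1<p<\infty$, we have $\phi(x,y)\asymp\|Mx-My\|_2^2$, with constants depending only on $p$.*

*Proof.* The case $x=0$ or $y=0$ is clear. Otherwise put $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$. In any smooth space,
$$\phi(x,y)=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\phi(\hat x,\hat y).\tag{2.3}$$
Since $M$ is positively homogeneous and preserves norms, (2.3) in $L^p$ and in $L^2$ reduces the claim to unit vectors.

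For unit vectors, $\phi(x,y)=2\int Y(x,y)$ and $\|Mx-My\|_2^2=\int Z(x,y)$, where $p'=p/(p-1)$ and
$$Y(a,b)=\frac{|a|^p}p+\frac{|b|^p}{p'}-a|b|^{p-1}\operatorname{sgn}b,\qquad Z(a,b)=\big(|a|^{p/2}\operatorname{sgn}a-|b|^{p/2}\operatorname{sgn}b\big)^2.$$
Both functions are continuous, homogeneous of degree $p$, and positive for $a\ne b$. By Taylor's formula, $Y/Z\to2(p-1)/p^2$ as $a/b\to1$. So $Y/Z$ extends to a positive continuous function on the unit circle, and $Y\asymp Z$. □

**Proposition 2.5.** *If $E$ is a closed subspace of $L^p$, $1<p<\infty$, then*
$$\chi(m)=\frac1m,\qquad\omega(\lambda)=\min\{1,\lambda^{-s}\},\qquad s=\max\{2,p'\},\tag{2.4}$$
*is a gauge pair. This covers Hilbert spaces and Sobolev spaces with their usual $p$-norms.*

*Proof.* Passing to a subspace leaves $\phi$ unchanged and does not increase $\|Jz-Jx\|$, so we may take $E=L^p$. Lemma 2.4 and the Cauchy–Schwarz inequality give
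$$\sum_{j<m}\phi(v_{j+1},v_j)\ge\frac cm\|Mv_m-Mv_0\|_2^2\ge\frac{c'}m\phi(v_m,v_0).$$
Together with Proposition 2.1(i), this proves (G1).

For (G2) we may assume $\eta\le1$. Lemma 2.4 gives $\phi(a,b)\le C\phi(b,a)$ for all $a,b$. Put $x_t=x+t(w-x)$ and $g(t)=\phi(x_t,x)$. Then
$$tg'(t)=\phi(x_t,x)+\phi(x,x_t)\le(1+C)g(t),$$
so $g(1/\eta)\le\eta^{-1-C}\phi(w,x)$. On the other hand, the hypothesis of (G2) and (2.1) give
$$2\phi(x,z)\le2\langle x_{1/\eta}-x,Jz-Jx\rangle\le g(1/\eta)+\phi(x,z).$$
Hence $\phi(w,x)\ge\eta^{1+C}\phi(x,z)$.

It remains to show that $\phi(x,z)\ge c\|Jz-Jx\|^s$ on $B_R$. We have $\phi(x,z)=\phi_*(Jz,Jx)$, where $\phi_*$ is the corresponding function on $L^{p'}$. The modulus of convexity of $L^{p'}$ is at least a multiple of $t^s$ [7]. Thus, for unit vectors,
$$\phi_*(a,b)\ge4\big(1-\tfrac12\|a+b\|\big)\ge c\|a-b\|^s.$$
The estimate extends to $B_R$ by (2.3) and the inequality $\|a-b\|\le|\|a\|-\|b\||+\min\{\|a\|,\|b\|\}\|\hat a-\hat b\|$. □

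## 3. Weak convergence

Fix a gauge pair $(\chi,\omega)$, a finite or countable set $I$ of labels, and a map $\iota:\{0,1,\dots\}\to I$ that takes every value infinitely often. We replace (1.2) by the following condition.

**(C)** There are sets $C_i\subset E$ with $\bigcap_{i\in I}C_i=S$ and the following property. If $k_1<k_2<\cdots$ all have label $i$, $w^n\in K$, $w^n\rightharpoonup w$, and $\limsup_nf_{k_n}(w^n,y)\ge0$ for all $y\in K$, then $w\in C_i$.

With one label, (C) is (1.2). It also holds, with $C_i=S(g_i;K)$, when $f_k=g_{\iota(k)}$ and each $g_i$ separately satisfies (1.2) as a constant sequence. This is the case if $g_i$ is monotone or is weakly upper semicontinuous in its first argument.

A *window* is a nonempty finite set $\Delta$ of consecutive nonnegative integers. For a finite nonempty set $F\subset I$, put
$$\operatorname{cap}_F(\Delta)=\min\Big\{\chi(|\Delta|),\ \min_{i\in F}\sum_{k\in\Delta,\ \iota(k)=i}\omega(\lambda_k)\Big\}.$$
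The window condition is the following.

**(W)** For every finite nonempty $F\subset I$ there are pairwise disjoint windows $\Delta_n$ with $\sum_n\operatorname{cap}_F(\Delta_n)=\infty$.

For the pair (2.4), this is (1.3). With one label, (W) is equivalent to $\sum\omega(\lambda_k)=\infty$. For bounded $\{\lambda_k\}$, it does not depend on $\omega$: it asks for disjoint windows, each containing every label of $F$, with $\sum\chi(|\Delta_n|)=\infty$.

Fix finite nonempty sets $F_1\subset F_2\subset\cdots$ with union $I$. For a sequence $\{d_k\}$, write $d(\Delta)=\sum_{k\in\Delta}d_k$.

**Lemma 3.1.** *Assume* (C). *Let $\{x^k\}$ and $\{z^k\}$ be bounded sequences satisfying* (1.1), *where $\varepsilon_k\ge0$. Put $r_k=\lambda_k\|Jz^k-Jx^k\|+\varepsilon_k$. Suppose that numbers $d_k\ge0$ satisfy:*

(D1) *there is $\{v^k\}$ with $\|v^k-z^k\|\to0$ and $\sum_{k=j}^{l-1}\phi(v^{k+1},v^k)\le\sum_{k=j}^ld_k$ whenever $j<l$;*

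(D2) *for every $\eta>0$ there is $c>0$ such that $r_k\ge\eta$ implies $d_k\ge c\,\omega(\lambda_k)$.*

*Then the following hold.*

(i) *If windows $\Delta_n\subset[n,\infty)$ satisfy $d(\Delta_n)<\operatorname{cap}_{F_n}(\Delta_n)/n$, and $k_n\in\Delta_n$, then every weak cluster point of $\{z^{k_n}\}$ belongs to $S$.*

(ii) *If $\sum d_k<\infty$ and* (W) *holds, then $\{z^k\}$ has a weak cluster point in $S$.*

*Proof.* (i) If $\|v^l-v^j\|\ge\eta$ for some $j,l\in\Delta_n$, then (D1) and (G1) give $d(\Delta_n)\ge c\chi(|\Delta_n|)\ge c\operatorname{cap}_{F_n}(\Delta_n)$. This is impossible for large $n$. Hence
$$\max_{j,l\in\Delta_n}\|z^l-z^j\|\to0.\tag{3.1}$$
Fix $i\in I$. For large $n$ we have $i\in F_n$, and $\Delta_n$ contains label $i$ because its capacity is positive. Let $j_n$ minimize $r_j$ among the indices of $\Delta_n$ with label $i$. If $r_{j_n}\ge\eta$, summing (D2) over these indices again gives $d(\Delta_n)\ge c\operatorname{cap}_{F_n}(\Delta_n)$. Therefore $r_{j_n}\to0$, and (1.1) yields
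$$\liminf_nf_{j_n}(z^{j_n},y)\ge0,\qquad\forall y\in K.$$
If $z^{k_n}\rightharpoonup z$ along a subsequence, then $z^{j_n}\rightharpoonup z$ along the same subsequence, by (3.1). So $z\in C_i$ by (C). Since $i$ is arbitrary, $z\in S$.

(ii) Fix $n$ and take the windows given by (W) for $F_n$. Only finitely many of them meet $[0,n)$. If all the others satisfied $d(\Delta)\ge\operatorname{cap}_{F_n}(\Delta)/n$, then $\sum d_k$ would diverge. Hence there are windows as in (i), and the bounded sequence $\{z^{k_n}\}$ has a weak cluster point. □

**Theorem 3.2.** *Assume* (C). *Let $x^{k+1}=z^k$, where $z^k$ satisfies* (1.1), *$\varepsilon_k\ge0$ and $\sum\varepsilon_k/\lambda_k<\infty$.*

(i) *If* (W) *holds, then $\{x^k\}$ has a weak cluster point in $S$.*

(ii) *Suppose that for each $i$ there are $m_i$ and $L_i$ such that every window of length $m_i$ contains an index $k$ with $\iota(k)=i$ and $\lambda_k\le L_i$. Then all weak cluster points of $\{x^k\}$ belong to $S$. The whole sequence converges weakly if, in addition, either $S$ is a singleton or*
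$$\liminf_k|\langle y-w,Jy^k-Jw^k\rangle|>0$$
*whenever sequences in $K$ satisfy $y^k\rightharpoonup y$ and $w^k\rightharpoonup w\ne y$. The latter is condition* (3.6) *of* [11], *and it holds in Hilbert spaces.*

*Proof.* By (2.2), $\phi(x^*,x^k)$ converges for every $x^*\in S$, the sequence is bounded, and the numbers
$$d_k=\phi(z^k,x^k)+\varepsilon_k/\lambda_k$$
are summable. In particular, $\|x^k-z^k\|\to0$, so (D1) holds with $v^k=x^k$. Suppose $r_k\ge\eta$. Either $\varepsilon_k\ge\eta/2$, in which case $d_k\ge\frac\eta2\omega(\lambda_k)$, or (G2) applies with $w=z^k$. This proves (D2), and (i) follows from Lemma 3.1(ii).

In (ii), for fixed $F$, all windows of length $\max_{i\in F}m_i$ have capacity bounded below by a positive number. Since $d_k\to0$, every subsequence of indices has a further subsequence to which Lemma 3.1(i) applies. So all weak cluster points lie in $S$.

If $y$ and $w$ are two of them, then $\phi(y,x^k)-\phi(w,x^k)$ converges, and hence so does $\langle y-w,Jx^k\rangle$. Either additional assumption now gives $y=w$. □

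## 4. Strong convergence

Condition (W) suffices for convergence of the whole proximal sequence in two cases. The second extends [11, Theorem 4.1] and uses its argument.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2*(i), *suppose that $\dim E<\infty$ or $\operatorname{int}S\ne\varnothing$. Then $\{x^k\}$ converges strongly to a point of $S$.*

*Proof.* In finite dimensions, a subsequence converges to some $x^*\in S$. The convergent sequence $\phi(x^*,x^k)$ therefore has limit $0$, and $x^k\to x^*$.

If $x^*+B_\rho\subset S$ with $\rho>0$, applying the inequality in (2.2) to all points of this ball gives
$$2\rho\|Jx^{k+1}-Jx^k\|\le\phi(x^*,x^k)-\phi(x^*,x^{k+1})+2\varepsilon_k/\lambda_k.$$
Thus $\{Jx^k\}$ is a Cauchy sequence and $\{x^k\}$ converges strongly. Its limit belongs to $S$ by Theorem 3.2(i). □

## 5. Halpern regularization method

Let $u,x^0\in E$, let $z^k$ solve (1.1) with $\varepsilon_k=0$, and put
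$$x^{k+1}=J^{-1}\big(\alpha_kJu+(1-\alpha_k)Jz^k\big),\tag{5.1}$$
where $\alpha_k\in(0,1)$. We use the following condition on the coefficients.

**(H)** $\sum\alpha_k=\infty$, and for every finite nonempty $F\subset I$ there are pairwise disjoint windows $\Delta_n$ of positive capacity such that
$$\sum_{k\notin\bigcup_n\Delta_n}\alpha_k<\infty,\qquad\frac{\alpha(\Delta_n)}{\operatorname{cap}_F(\Delta_n)}\to0.$$

Since capacities are at most $1$, (H) implies $\alpha_k\to0$. With one label and bounded parameters, one-point windows show that (H) is equivalent to the assumptions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ of [11].

**Theorem 5.1.** *If* (C) *and* (H) *hold, then the sequence generated by* (5.1) *converges strongly to $P_Su$.*

*Proof.* Put
$$x^*=P_Su,\qquad a_k=\phi(x^*,x^k),\qquad b_k=2\langle x^{k+1}-x^*,Ju-Jx^*\rangle.$$
The function $V(v)=\phi(x^*,J^{-1}v)$ is convex on $E^*$, has gradient $2(J^{-1}v-x^*)$, and vanishes at $Jx^*$. Convexity and (2.2) give $a_{k+1}\le\alpha_k\phi(x^*,u)+(1-\alpha_k)a_k$, so $\{x^k\}$ and $\{z^k\}$ are bounded. The gradient inequality at $Jx^{k+1}$ gives
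$$a_{k+1}\le V(\alpha_kJx^*+(1-\alpha_k)Jz^k)+\alpha_kb_k.$$
Using convexity and (2.2) again, we obtain
$$a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k-(1-\alpha_k)\phi(z^k,x^k).\tag{5.2}$$

We have $\|Jx^{k+1}-Jz^k\|=O(\alpha_k)$. Hence $\|x^{k+1}-z^k\|\to0$, and there is $B>0$ such that, for all $k$,
$$|b_k|\le B,\qquad\phi(z^{k+1},z^k)\le\phi(z^{k+1},x^{k+1})+B\alpha_k.$$
In particular, (5.2) gives
$$a_{k+1}\le a_k+B\alpha_k.\tag{5.3}$$
The numbers $d_k=\phi(z^k,x^k)+B\alpha_k$ satisfy (D1) with $v^k=z^k$. They satisfy (D2) by (G2) with $w=z^k$.

Fix $\eta>0$. We claim that there is $N$ such that, for every window $\Delta\subset[N,\infty)$,
$$d(\Delta)<\operatorname{cap}_{F_N}(\Delta)/N\quad\Longrightarrow\quad b_k\le\eta\ \text{ for all }k\in\Delta.\tag{5.4}$$
Otherwise Lemma 3.1(i) yields $z\in S$ with $2\langle z-x^*,Ju-Jx^*\rangle\ge\eta$, contrary to Proposition 2.1(ii).

Take the windows given by (H) for $F_N$, in increasing order. Write $\Delta_n=\{j_n,\dots,l_n-1\}$ and $A_n=\alpha(\Delta_n)$, so that $A_n\to0$ and $\sum A_n=\infty$. For large $n$ we have
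$$\sum_{k\in\Delta_n}\big[\alpha_kb_k-(1-\alpha_k)\phi(z^k,x^k)\big]\le\eta A_n.\tag{5.5}$$
This is clear if the hypothesis of (5.4) holds for $\Delta_n$. If it does not, (H) gives $d(\Delta_n)\ge3BA_n$ for large $n$. Then $\sum_{k\in\Delta_n}\phi(z^k,x^k)\ge2BA_n$, and the left side of (5.5) is nonpositive once $\alpha_k\le\frac12$.

By (5.3), $a_k\ge a_{l_n}-BA_n$ for $k\in\Delta_n$. Summing (5.2) over $\Delta_n$, we obtain for large $n$
$$(1+A_n)a_{l_n}\le a_{j_n}+\eta A_n+BA_n^2\le a_{j_n}+2\eta A_n.$$
Put $t_n=(a_{j_n}-2\eta)^+$ and $\beta_n=B\sum_{l_n\le k<j_{n+1}}\alpha_k$. By (5.3),
$$t_{n+1}\le\frac{t_n}{1+A_n}+\beta_n$$
for large $n$. Since $\sum\beta_n<\infty$ and $\prod(1+A_n)=\infty$, it follows that $t_n\to0$. Moreover, $a_k\le a_{j_n}+BA_n+\beta_n$ for $j_n\le k<j_{n+1}$. Hence $\limsup a_k\le2\eta$. As $\eta$ is arbitrary, $x^k\to x^*$. □

**Proposition 5.2.** *If* (W) *holds, then some sequence $\{\alpha_k\}\subset(0,1)$, depending only on the labels, the parameters and the gauge pair, satisfies* (H).

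*Proof.* For $m=1,2,\dots$, use (W) to choose finitely many disjoint windows, lying beyond all windows chosen earlier, whose $F_m$-capacities are positive and have sum at least $m$. On each such window $\Delta$, put
$$\alpha_k=\frac{\operatorname{cap}_{F_m}(\Delta)}{(m+1)|\Delta|}.$$
Elsewhere put $\alpha_k=2^{-k-1}$. Then $\sum\alpha_k=\infty$. Given $F$, discard the finitely many windows for which $F\not\subset F_m$. The remaining ones satisfy $\alpha(\Delta)\le\operatorname{cap}_F(\Delta)/(m+1)$. □

## 6. Hybrid proximal point algorithm

The following is Algorithm 6.1 of [11], without the upper bound on $\lambda_k$. Choose $x^0\in E$ and $\gamma_k\in[\gamma,\frac12]$, where $\gamma>0$. Let $z^k$ solve (1.1) with $\varepsilon_k=0$, and put
$$\begin{aligned}
H_k&=\{y\in E:\langle y-x^k,Jz^k-Jx^k\rangle\ge\gamma_k\phi(x^k,z^k)\},\\
W_k&=\{y\in E:\langle y-x^k,Jx^k-Jx^0\rangle\ge0\},\\
x^{k+1}&=P_{H_k\cap W_k}x^0.
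\end{aligned}\tag{6.1}$$
We first recall the estimates of [11, Lemmas 6.2 and 6.3], which use neither (1.2) nor boundedness of the parameters.

**Lemma 6.1.** *The sequences $\{x^k\}$ and $\{z^k\}$ are well defined and bounded, and $S\subset H_k\cap W_k$. Moreover, $\sum\phi(x^{k+1},x^k)<\infty$, $\|x^k-z^k\|\to0$, and*
$$\phi(y,x^k)\le\phi(y,x^0)-\phi(x^k,x^0),\qquad\forall y\in W_k.\tag{6.2}$$

*Proof.* For $x^*\in S$, (2.2) gives
$$\langle x^*-x^k,Jz^k-Jx^k\rangle\ge\langle z^k-x^k,Jz^k-Jx^k\rangle\ge\tfrac12\phi(x^k,z^k),$$
so $S\subset H_k$. Since $W_0=E$, Proposition 2.1(ii) and induction give $S\subset W_k$.

Inequality (6.2) follows from (2.1). Taking $y\in S$ shows that $\{x^k\}$ is bounded, and then $\{z^k\}$ is bounded by (2.2). Taking $y=x^{k+1}$ shows that $\phi(x^k,x^0)$ is nondecreasing and that $\sum\phi(x^{k+1},x^k)<\infty$. Hence $\|x^{k+1}-x^k\|\to0$. Finally, $x^{k+1}\in H_k$ gives $\phi(x^k,z^k)\to0$. □

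**Theorem 6.2.** *If* (C) *and* (W) *hold, then the sequence generated by* (6.1) *converges strongly to $P_Sx^0$.*

*Proof.* Put $d_k=\phi(x^{k+1},x^k)$. Then (D1) holds with $v^k=x^k$. Since $x^{k+1}\in H_k$ and $\gamma_k\ge\gamma$, (G2) with $w=x^{k+1}$ gives (D2). By Lemmas 3.1(ii) and 6.1, $\{x^k\}$ has a weak cluster point $z\in S$.

Put $x^*=P_Sx^0$. Weak lower semicontinuity gives
$$\phi(x^*,x^0)\le\phi(z,x^0)\le\lim_k\phi(x^k,x^0).$$
Now (6.2) with $y=x^*$ shows that $\phi(x^*,x^k)\to0$. Hence $x^k\to x^*$. □

## 7. Necessity of the window condition

In this section $E=K$ is an infinite dimensional $L^p$ space, $1<p<\infty$. The map $\iota$ and the numbers $\lambda_k>0$ are given. We write $(\mathrm W_2)$ for condition (W) formed with $\chi(m)=1/m$ and the weights $w_k=\min\{1,\lambda_k^{-2}\}$. It is equivalent to (1.3) if $p\ge2$ or if $\{\lambda_k\}$ is bounded.

We shall convert the failure of $(\mathrm W_2)$ into a path of finite energy, and then make the algorithms follow this path. Fix a finite nonempty set $F\subset I$. For integers $k\ge0$ and $r\ge1$, put
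$$\Delta(k,r)=\{j\ge0:|j-k|<r\},\qquad\Omega_i(\Delta)=\sum_{j\in\Delta,\ \iota(j)=i}w_j,$$
and define
$$D_i(k)=\min\{r\ge1:r\,\Omega_i(\Delta(k,r))\ge1\},\qquad D(k)=\max_{i\in F}D_i(k).$$
The radius $D_i$ is modelled on Otelbaev's averaging function in Sturm–Liouville theory. It is finite because label $i$ occurs. Since $\Delta(k,r)\subset\Delta(k\pm1,r+1)$, the functions $D_i$ and $D$ are $1$-Lipschitz. For $i\in F$, put
$$y_i(k)=\Big(\frac{2D_i(k)}{D(k)}-1\Big)^+.$$
Then
$$0\le y_i(k)\le1,\qquad\max_{i\in F}y_i(k)=1,\qquad|y_i(k+1)-y_i(k)|\le\frac4{D(k)}.\tag{7.1}$$
Finally, let $T=\{k:\iota(k)\in F,\ y_{\iota(k)}(k)>0\}$.

**Lemma 7.1.** *If $(\mathrm W_2)$ fails for $F$, then $\sum_kD(k)^{-2}<\infty$ and $\sum_{k\in T}\lambda_k^{-2}<\infty$.*

*Proof.* The window $\Delta_k=\Delta(k,D(k))$ has capacity at least $1/(2D(k))$. If $D$ were bounded on an infinite set, we could choose infinitely many disjoint windows with capacities bounded below. Hence $D(k)\to\infty$.

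List the nonnegative integers in nondecreasing order of $D$. Select $k$ whenever $\Delta_k$ is disjoint from the windows already selected. The selected indices $k_n$ satisfy $\sum1/D(k_n)<\infty$, because $(\mathrm W_2)$ fails. For every $k$ there is $n$ with $D(k_n)\le D(k)$ and $|k-k_n|\le2D(k)$. Therefore
$$\sum_kD(k)^{-2}\le\sum_n\sum_{l\in\mathbb Z}\max\{D(k_n),|l|/2\}^{-2}\le\sum_n\frac9{D(k_n)}<\infty.$$

Fix $i\in F$, and let $T_i$ consist of the $k\in T$ with $\iota(k)=i$ and $D(k)>4$. For such $k$ we have $D_i(k)>D(k)/2$. Say that $k\in T_i$ is *attached* to $j$ if $k\le j\le k+D(k)/8$. Each $k$ is attached to at least $D(k)/8$ integers $j$, and these satisfy $D(j)\le\frac98D(k)$. Thus
$$\sum_{k\in T_i}w_k\le\sum_j\frac9{D(j)}\sum_{k\text{ attached to }j}w_k.$$
Among the indices attached to a given $j$, if there are any, choose $k'$ with largest $D$. They all lie within $D(k')/8$ of $k'$. Hence they belong to $\Delta(k',r)$, where $r=D_i(k')-1>D(k')/4$. By minimality of $D_i(k')$, their total weight is less than $1/r\le9/(2D(j))$.

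It follows that $\sum_{k\in T_i}w_k\le41\sum_jD(j)^{-2}<\infty$. So $\sum_{k\in T}w_k<\infty$, which is equivalent to the second assertion. □

**Lemma 7.2.** *Let $C_i$, $i\in I$, be closed convex sets with intersection $\{x^*\}$. Let $x^k,z^k\in E$, $c>0$ and $0\le\eta_k\to0$. Put*
$$h_k(x)=c\big(\operatorname{dist}(x,C_{\iota(k)})-\eta_k\big)^+,$$
*and suppose that*
$$\lambda_k\langle x^*-z^k,Jz^k-Jx^k\rangle\ge h_k(z^k),\qquad\forall k.\tag{7.2}$$
*Then there are continuous convex functions $\varphi_k$ such that the bifunctions $f_k(x,y)=\varphi_k(y)-\varphi_k(x)$ satisfy the standing assumptions and* (C), *$S=\{x^*\}$, and $z^k$ solves* (1.1) *with $\varepsilon_k=0$.*

*Proof.* Define
$$\varphi_k(x)=\max\big\{h_k(x),\ h_k(z^k)-\lambda_k\langle x-z^k,Jz^k-Jx^k\rangle\big\}.$$
The bifunctions are monotone, so we may take $\theta_k=0$. The affine term equals $\varphi_k$ at $z^k$, which gives (1.1). By (7.2), $\varphi_k(x^*)=0=\min\varphi_k$, so $x^*\in S$.

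Suppose that $\iota(k_n)=i$, $w^n\rightharpoonup w$ and $\limsup_nf_{k_n}(w^n,x^*)\ge0$. Then $\liminf_n\operatorname{dist}(w^n,C_i)=0$, so $w\in C_i$. Applying this to constant sequences gives $S\subset\bigcap_iC_i=\{x^*\}$. This also proves (C). □

**Theorem 7.3.** *Suppose that $(\mathrm W_2)$ fails. In each of the following cases there are bifunctions $f_k(x,y)=\varphi_k(y)-\varphi_k(x)$, with $\varphi_k$ continuous and convex, which satisfy* (C) *and have a unique common solution $x^*$ that is not a weak cluster point of $\{x^k\}$.*

(i) *The sequence is generated by* (6.1) *from $x^0=0$, with any prescribed $\gamma_k\in[\gamma,\frac12]$.*

(ii) *The parameters $\lambda_k$ are bounded, and the sequence is generated by* (5.1) *from a suitable $x^0=u$, with any prescribed $\alpha_k\in[0,1)$. The choice $\alpha_k\equiv0$ is the proximal point method.*

*Proof.* Let $(\mathrm W_2)$ fail for $F$. Choose $|F|+2$ disjointly supported unit vectors of $E$. Let $X$ be their span and $O\subset X$ the open positive orthant. The formulas for $J$ and $M$ show that each maps $O$ diffeomorphically onto an open orthant of a finite dimensional subspace. By Lemma 2.4, on compact subsets of $O$,
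$$\phi(x,x')\asymp\|x-x'\|^2,\qquad\|Jx-Jx'\|\asymp\|x-x'\|.\tag{7.3}$$
Also, $\langle x,Jx'\rangle>0$ for all $x,x'\in O$.

Choose a basis $u,b_*,b_i$ $(i\in F)$ of $X$, with $u\in O$ and $\|u\|=1$. Take the other basis vectors so small that
$$v(\zeta,y)=u+\zeta b_*+\sum_{i\in F}y_ib_i\in O\qquad\text{for }|\zeta|\le1,\ y\in[0,1]^F.$$
The map $e(\zeta,y)=v(\zeta,y)/\|v(\zeta,y)\|$ is bi-Lipschitz onto a compact set $\Sigma\subset O$.

For $x^*=\beta u$, with $\beta\ge0$ to be chosen, put $C_i=E$ if $i\notin F$, and
$$C_i=\operatorname{conv}\Big(\{x^*\}\cup\{e(\zeta,y):y_i=0,\ \max_jy_j=1\}\Big),\qquad i\in F.$$
These sets are closed and convex. A point of their intersection has $b_i$-coordinate zero for every $i\in F$. On the other hand, for $i\in F$, every point of $C_i$ other than $x^*$ has a positive sum of these coordinates. Hence $\bigcap_iC_i=\{x^*\}$. By (7.1),
$$e(\zeta,y(k))\in C_{\iota(k)}\qquad\text{for }k\notin T,\ |\zeta|\le1.\tag{7.4}$$

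(i) Put $\sigma_k=2^{-k}+1/\lambda_k$ for $k\in T$, and $\sigma_k=2^{-k}$ otherwise. By Lemma 7.1, $\sum\sigma_k^2<\infty$. For all large $k$ we can choose $\zeta_k\in[-1,1]$ with $|\zeta_{k+1}-\zeta_k|=\sigma_k$: subtract $\sigma_k$ when $\zeta_k\ge0$, and add it otherwise. Put
$$e_k=e(\zeta_k,y(k)),\qquad\delta_k=\|e_{k+1}-e_k\|.$$
Then $\delta_k\ge c_1\sigma_k$ for some $c_1>0$. By (7.1) and Lemma 7.1, $\sum\delta_k^2<\infty$.

Since $\langle e_{j+1},Je_j\rangle=1-\frac12\phi(e_{j+1},e_j)$, the products
$$\rho_k=\prod_{j\ge k}\langle e_{j+1},Je_j\rangle$$
are positive and increase to $1$. For large $k$, define $x^k=\rho_ke_k$. Then
$$\langle x^{k+1}-x^k,Je_k\rangle=0.\tag{7.5}$$

We next construct $z^k$ so that (6.1) leads from $x^k$ to $x^{k+1}$. Put
$$\nu_k=\delta_k^{-1}(Je_{k+1}-Je_k)+L\,Je_k.$$
The first term is bounded by (7.3), and $\langle u,Je\rangle$ has a positive lower bound on $\Sigma$. We can therefore fix $L$ so that $\langle u,\nu_k\rangle\ge1$ for all large $k$. In particular, $\|\nu_k\|\asymp1$. By (7.5) and (7.3),
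$$\langle x^{k+1}-x^k,\nu_k\rangle=\frac{\rho_{k+1}\phi(e_{k+1},e_k)+\rho_k\phi(e_k,e_{k+1})}{2\delta_k}\asymp\delta_k.$$

For $t$ in a fixed small interval $(0,t_0]$ and large $k$, the points $z_k(t)=J^{-1}(Jx^k+t\nu_k)$ stay in a fixed compact subset of $O$. Hence $\gamma_k\phi(x^k,z_k(t))/t\asymp t$. By the intermediate value theorem, for large $k$ there is $t_k\asymp\delta_k$ such that $z^k=z_k(t_k)$ satisfies
$$\gamma_k\phi(x^k,z^k)=t_k\langle x^{k+1}-x^k,\nu_k\rangle.$$
With anchor $0$, the half-spaces in (6.1) are then
$$H_k=\{y:\langle y-x^{k+1},\nu_k\rangle\ge0\},\qquad W_k=\{y:\langle y-x^{k+1},Je_k\rangle\ge0\}.$$
For large $k$, the functional $Je_{k+1}=\delta_k\nu_k+(1-L\delta_k)Je_k$ is a nonnegative combination of their normals. Proposition 2.1(ii) gives $x^{k+1}=P_{H_k\cap W_k}0$.

Fix $k_0\ge1$ so that all of this holds for $k\ge k_0$. Put $x^k=0$ for $k<k_0$, $z^k=0$ for $k<k_0-1$, and $z^{k_0-1}=x^{k_0}/\gamma_{k_0-1}$. The relations (6.1) then hold for these initial steps as well.

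Choose $\beta>1$ so large that
$$\langle x^*-z^{k_0-1},Jz^{k_0-1}\rangle\ge0,\qquad\langle x^*-z^k,\nu_k\rangle\ge1\quad(k\ge k_0).$$
The left side of (7.2) is now nonnegative for every $k$. For $k\ge k_0$ it is at least $\lambda_kt_k$. This is bounded away from $0$ on $T$, since $t_k\asymp\delta_k\ge c_1/\lambda_k$ there.

For $k\ge k_0$ put $\eta_k=\|z^k-e_k\|$, which tends to $0$. For $k<k_0$ put $\eta_k=\|z^k-x^*\|$. By (7.4), $h_k(z^k)=0$ unless $k\ge k_0$ and $k\in T$. In the remaining case, $h_k(z^k)\le c\|z^k-x^*\|$. Thus (7.2) holds for small $c$, and Lemma 7.2 supplies the bifunctions. Since $\|x^k\|\le1<\|x^*\|$, the point $x^*$ is not a weak cluster point.

(ii) Here $T$ is finite by Lemma 7.1. Take $x^*=0$, $x^0=u$ and $e_k=e(0,y(k))$. Define recursively
$$\rho_k=\langle e_k,Jx^k\rangle,\qquad z^k=\rho_ke_k,$$
with $x^{k+1}$ given by (5.1). By induction, $x^k\in O$ and $0<\rho_k\le\|x^k\|\le1$. We have $\langle z^k,Jz^k-Jx^k\rangle=0$, and $z^k\in C_{\iota(k)}$ for $k\notin T$. So Lemma 7.2 applies with $\eta_k=1$ on $T$ and $\eta_k=0$ elsewhere.

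With $c_0=\min_{e\in\Sigma}\langle e,Ju\rangle>0$, we have
$$\rho_{k+1}\ge\alpha_kc_0+(1-\alpha_k)\rho_k\langle e_{k+1},Je_k\rangle.\tag{7.6}$$
Therefore
$$\min\{\rho_{k+1},c_0\}\ge\min\{\rho_k,c_0\}\,\langle e_{k+1},Je_k\rangle.$$
The product of the last factors is positive, by (7.1), (7.3) and Lemma 7.1. Thus $\inf_k\|x^k\|>0$. Since $X$ is finite dimensional, $0$ is not a weak cluster point. □

Call a problem *admissible* if it satisfies the standing assumptions and (C) for the given labels and parameters. Combining Theorem 7.3 with Propositions 2.5 and 5.2 and Theorems 3.2, 5.1 and 6.2 gives the following characterization.

**Corollary 7.4.** *Let $E$ be an infinite dimensional $L^p$ space, $1<p<\infty$, and fix $\iota$ and $\{\lambda_k\}$.*

(i) *Suppose that $p\ge2$ or that $\{\lambda_k\}$ is bounded. The hybrid method converges strongly to $P_Sx^0$ for every admissible problem and every $x^0$ if and only if* (1.3) *holds.*

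(ii) *If $\{\lambda_k\}$ is bounded, then* (1.3) *is also equivalent to each of the following statements:*

- *for every admissible problem, every exact proximal sequence has a weak cluster point in $S$;*
- *there is $\{\alpha_k\}\subset(0,1)$ such that* (5.1) *converges strongly to $P_Su$ for every admissible problem and all $u,x^0$.*

In particular, for $p\ge2$, boundedness of $\{\lambda_k\}$ in [11, Theorem 6.4] can be replaced by $\sum\lambda_k^{-2}=\infty$, and by no weaker condition on $\{\lambda_k\}$.

## 8. Concrete examples

**Example 8.1.** Let $E$ be a closed subspace of $L^p$, $1<p<\infty$. Let $g_1,g_2,\dots$ be monotone bifunctions satisfying $A_1$–$A_3$ and having a common solution. In the $n$-th sweep, visit $g_1,\dots,g_n$ once each, in an arbitrary order. Let $\lambda_k=O(k^{1/(2s)})$, with $s$ as in (2.4).

The $n$-th sweep has length $n$ and its indices are of order $n^2$. For fixed $F$ and large $n$, its capacity is therefore at least a multiple of $1/n$. So the hybrid method converges strongly to $P_Sx^0$. The Halpern method converges strongly to $P_Su$ whenever $k\alpha_k\to0$ and $\sum\alpha_k=\infty$. Here the gaps between visits are unbounded, the parameters may be unbounded, and (1.2) generally fails.

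**Example 8.2.** The limit $0$ in (H) cannot be replaced by boundedness. In an infinite dimensional $L^p$ space, let $\lambda_k=1$, and let three labels occur cyclically in runs of lengths $1,2,3,\dots$. Windows consisting of three consecutive runs have length of order $n$ and indices of order $n^2$. Thus (H) holds if $k\alpha_k\to0$ and $\sum\alpha_k=\infty$. For $\alpha_k=1/(k+2)$, the ratios in (H) for these windows are bounded.

For the latter coefficients, use the construction in Theorem 7.3(ii) with $F=I$. We have $T=\varnothing$. A window containing all three labels contains a complete run, so $D(k)\ge c\sqrt k$. Hence $\langle e_{k+1},Je_k\rangle\ge1-C\alpha_k$, and (7.6) gives, for large $k$,
$$\rho_{k+1}\ge\min\{\rho_k,\ c_0/(C+1)\}.$$
The Halpern sequence therefore does not converge to the solution.

**Example 8.3.** Divide the steps into consecutive blocks of lengths $m_1,m_2,\dots$, and suppose that each label occurs in all but finitely many blocks. If $\sum1/m_n=\infty$, the hybrid method with bounded parameters converges for every admissible problem in a closed subspace of $L^p$.

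Suppose instead that $\sum1/m_n<\infty$. We construct such an order for which the method diverges in Euclidean $\mathbb R^3$, with *exactly repeated* bifunctions
$$g_i(x,y)=\operatorname{dist}(y,Q_i)-\operatorname{dist}(x,Q_i).$$
We take $x^0=0$, $\lambda_k=1$ and $\gamma_k=\frac12$.

Choose $n_0\ge4$ so that $l_n=\lfloor m_n/2\rfloor\ge7$ for $n\ge n_0$. List the numbers $2\pi/l_n$, $n\ge n_0$, repeating each $l_n$ times, and raise the first entry to $1$. Call the resulting square summable sequence $\{\tau_j^0\}_{j\ge0}$, and put $\tau_j=\max_{i\le j}(0.9)^{j-i}\tau_i^0$. Then
$$\tau_0=1,\qquad\tau^0_j\le\tau_j\le1,\qquad\tau_{j+1}\ge0.9\,\tau_j,\qquad\sum\tau_j^2<\infty.$$
Define
$$\vartheta_j=\sum_{i<j}\tau_i,\qquad e_j=\frac{(1,\cos\vartheta_j,\sin\vartheta_j)}{\sqrt2},\qquad c_j=\langle e_{j+1},e_j\rangle=\cos^2\frac{\tau_j}2,\qquad\rho_j=\prod_{i\ge j}c_i,$$
and put $Q_0=\mathbb R^3$,
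$$Q_1=\{y:\langle y,e_0\rangle\ge\tfrac87\rho_0\},\qquad Q_{j+2}=\{y:\langle y,e_{j+1}\rangle\ge\rho_{j+1}(2-c_j^2)\}.$$

All these right-hand sides are less than $1$. Indeed, $\rho_0\le\cos^2\frac12<\frac78$. Also, $1-c_i\ge(0.81)^{i-j}(1-c_j)$ for $i>j$, so
$$\frac1{\rho_{j+1}}\ge1+\sum_{i>j}(1-c_i)\ge1+4(1-c_j)>2-c_j^2.$$
In particular, $(2,0,0)$ belongs to every $Q_i$.

At distance at most $1$ from $Q_i$, the proximal step for $g_i$ is the projection onto $Q_i$. Three steps with label $1$ therefore take $0$ to $\rho_0e_0$. At the point $\rho_je_j$, a step with label $j+2$ gives
$$H_k=\{y:\langle y,e_{j+1}\rangle\ge\rho_{j+1}\}.$$
The point of this half-space nearest to $0$ is $\rho_{j+1}e_{j+1}$. It belongs to $W_k$, and so it is the next iterate.

Perform the three initial steps before block $n_0$, using label $0$ for the other steps there. In each block $n\ge n_0$, perform the next $l_n$ moves $\rho_je_j\mapsto\rho_{j+1}e_{j+1}$. The angle makes at least one full turn in each of these blocks, while $\tau_j\to0$ and $\rho_j\to1$. Thus, for every $i$, the iterate lies in $Q_i$ at some moment of every sufficiently late block. A step with label $i$ at that moment leaves the iterate unchanged.

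Use the remaining $m_n-l_n$ steps of block $n$ for such visits, giving priority to the smallest labels and filling any unused places with label $0$. Since $m_n-l_n\to\infty$, each label occurs in all but finitely many blocks. Nevertheless, the iterates accumulate at every point of a circle.

## References

[1] J. M. Aldaz, *A stability version of Hölder's inequality*, J. Math. Anal. Appl. **343** (2008), 842–852.

[2] H. H. Bauschke, J. Chen, and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[3] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[4] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[5] F. E. Browder, *Convergence theorems for sequences of nonlinear operators in Banach spaces*, Math. Z. **100** (1967), 201–225.

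[6] P. L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim. **38** (2000), 538–565.

[7] O. Hanner, *On the uniform convexity of $L^p$ and $l^p$*, Ark. Mat. **3** (1956), 239–244.

[8] A. N. Iusem and M. Nasri, *Inexact proximal point methods for equilibrium problems in Banach spaces*, Numer. Funct. Anal. Optim. **28** (2007), 1279–1308.

[9] A. N. Iusem and W. Sosa, *On the proximal point method for equilibrium problems in Hilbert spaces*, Optimization **59** (2010), 1259–1274.

[10] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[11] H. Khatibzadeh and V. Mohebbi, *On the proximal point method for an infinite family of equilibrium problems in Banach spaces*, Bull. Korean Math. Soc. **56** (2019), 757–777.

[12] J. I. Madariaga, *An abstract stochastic Haugazeau method for best approximation*, arXiv:2603.00891.

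[13] W. Takahashi, Y. Takeuchi, and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[14] P. Tseng, *On the convergence of the products of firmly nonexpansive mappings*, SIAM J. Optim. **2** (1992), 425–434.

[15] P. Tseng and D. P. Bertsekas, *Relaxation methods for problems with strictly convex separable costs and linear constraints*, Math. Programming **38** (1987), 303–321.

[16] M. O. Uba, *Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints*, arXiv:2608.04427.
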